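\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\newenvironment{myequation}{\setcounter{equation}{\value{thm}}
   \begin{equation}}{\addtocounter{thm}{1}\end{equation}}
\newcommand{\bmye}{\begin{myequation}}
\newcommand{\emye}{\end{myequation}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\F}{{\bf F}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Derandomizing the Proximal Point Method\\ for Operators with Affine Zero Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under metric subregularity, the randomized proximal point method halves
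the distance to the common zeros of $m$ maximal monotone operators in
$O(m\kappa^2)$ steps. Here $\kappa$ is the subregularity modulus of the
system of zero sets, and the moduli of the operators are assumed to be
at most a constant multiple of the proximal parameter. Cyclic orders can
be slower by a factor of order $m^2$. When the zero sets are affine, we
construct a periodic order, depending only on $m$, that needs
$m^{o(1)}(m\kappa^2+m^{3/2}\kappa)$ steps in every Hilbert space. This is
optimal among prescribed orders up to the factor $m^{o(1)}$. A second
order attains the randomized bound up to an absolute constant once
$\kappa\geq\exp(Cm\log^2m)$. For convex cones, in contrast, every
prescribed order can require $\Omega(m^2\kappa/\sqrt{\log(m\kappa)})$
steps when $m$ is large and $\kappa\geq1$.
\end{abstract}

\section{Introduction}
Let $T_1,\ldots,T_m$, with $m\geq2$, be maximal monotone operators on a
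real Hilbert space $\HH$, and let $Z_i=T_i^{-1}(0)$. We consider the
problem
\bmye\label{problem}
\mbox{Find }x\in Z:=Z_1\cap\cdots\cap Z_m.
\emye
Fix $\lambda>0$ and write $J_{\lambda T}=(I+\lambda T)^{-1}$. An
{\em order} is a sequence $i_1,i_2,\ldots$ in $\{1,\ldots,m\}$. Each order
defines a sequential proximal point method: for $k=1,2,\ldots,$
\bmye\label{alg}
x_k=J_{\lambda T_{i_k}}(x_{k-1}).
\emye
Successive projections and the Kaczmarz and Gauss--Seidel methods are
special cases.

Leventhal \cite{Leventhal} analyzed Algorithm \ref{alg} with independent,
uniformly distributed indices. Suppose the operators are metrically
subregular with moduli small relative to $\lambda$, and let $\kappa$ be
the subregularity modulus of the system $Z_1,\ldots,Z_m$. Then the error
is locally halved, in mean square, every $O(m\kappa^2)$ steps. He removed
the randomness by averaging the resolvents. This preserves the rate per
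iteration, but raises the bound on resolvent evaluations to
$O(m^2\kappa^2)$. The cyclic order is worse still: it can need on the
order of $m^3\kappa^2$ steps, even for projections onto hyperplanes and
however they are numbered \cite{SunYe}.

We ask whether the randomness can be removed at no such cost. Is there
one order, written down before the problem is seen, that is as fast as
the random order on every problem? Since we impose no bound on the
dimension, a union bound over problems cannot produce it. For operators
with moduli $O(\lambda)$ we prove the following.
\begin{enumerate}
\item If the sets $Z_i$ are affine, an explicit order of period
$m^{2+o(1)}$ halves the error in
$2^{O(\sqrt{\log m})}(m\kappa^2+m^{3/2}\kappa)$ steps
(Theorem \ref{main}). The operators themselves may be nonlinear.
\item If the sets $Z_i$ are affine, a second order, of period
$P=\exp(O(m\log^2m))$, halves the error in $O(m\kappa^2)$ steps whenever
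$\kappa\geq P$ (Theorem \ref{constant}).
\item Once $m\kappa^2\geq32$, every order needs
$\Omega(m\kappa^2+m^{3/2}\kappa)$ steps on some family of subspaces
(Theorem \ref{lower}).
\item For large $m$ and $\kappa\geq1$, every order needs
$\Omega(m^2\kappa/\sqrt{\log(m\kappa)})$ steps on some family of
polyhedral cones (Theorem \ref{cones}). Hence the first statement fails
for general zero sets.
\end{enumerate}
For affine zero sets and $\kappa\geq1$, the worst-case advantage of the
random order over the best prescribed order is therefore
$1+\sqrt m/\kappa$, up to a factor $m^{o(1)}$.

Section \ref{background} collects the assumptions and the basic
estimates. Section \ref{orders} constructs and analyzes the two orders,
and Section \ref{limits} proves the lower bounds.

\section{Background and Notation}\label{background}
We write $d(x,S)$ for the distance from $x$ to a set $S$, and $P_S$ for
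the projection onto $S$ when $S$ is closed and convex. The resolvent of a
maximal monotone operator $T$ is defined on all of $\HH$, is firmly
non-expansive, and has $T^{-1}(0)$ as its set of fixed points
\cite{Rockafellar}. In particular,
\bmye\label{fne}
\|J_{\lambda T}(x)-z\|^2\leq\|x-z\|^2-\|x-J_{\lambda T}(x)\|^2
\quad\mbox{for all }z\in T^{-1}(0).
\emye

A set-valued mapping $\Psi$ is {\em metrically subregular} at $\bar x$
for $0\in\Psi(\bar x)$ if, for some $\gamma>0$, the inequality
$d(x,\Psi^{-1}(0))\leq\gamma\,d(0,\Psi(x))$ holds near $\bar x$. The
infimum of such $\gamma$ is the {\em modulus}. In \cite{Leventhal} this
property is required of each $T_i$ and of the mapping
$x\mapsto(Z_1-x)\times\cdots\times(Z_m-x)$. We use the same hypotheses,
written out as follows.

\begin{ass}\label{reg}
There are a closed ball $B$ centered at a point $\bar x\in Z$ and
constants $\gamma>0$ and $\kappa\geq m^{-1/2}$ such that, for all
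$x\in B$, we have $d(x,Z_i)\leq\gamma\,d(0,T_i(x))$ for each $i$, and
\bmye\label{linreg}
d(x,Z)^2\leq\kappa^2\sum_{i=1}^m d(x,Z_i)^2.
\emye
\end{ass}

The condition $\kappa\geq m^{-1/2}$ follows from Inequality \ref{linreg}
unless $B\subset Z$. If the $Z_i$ are affine, scaling about $\bar x$
extends Inequality \ref{linreg} to all of $\HH$. Throughout, put
$$\eta=\gamma/\lambda,\qquad\theta=1+\eta.$$
If $T_i$ is the normal cone mapping of a closed convex set $Z_i$, then
$J_{\lambda T_i}=P_{Z_i}$ and every $\gamma>0$ is admissible. For
projections, our estimates therefore hold with $\eta=0$ and $\theta=1$.

\begin{lem}\label{step}
Suppose Assumption \ref{reg} holds. Let $x\in B$,
$x^+=J_{\lambda T_i}(x)$ and $s=x^+-x$. Then:
\begin{enumerate}
\item[(a)] $x^+\in B$ and $d(x^+,Z)^2\leq d(x,Z)^2-\|s\|^2$;
\item[(b)] $d(x^+,Z_i)\leq\eta\|s\|$ and $d(x,Z_i)\leq\theta\|s\|$;
\item[(c)] if $Z_i$ is affine, then $s$ is orthogonal to $Z_i-Z_i$.
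\end{enumerate}
\end{lem}

\pf Part (a) is Inequality \ref{fne} with $z=\bar x$ and with
$z=P_Z(x)$. Since $-s/\lambda\in T_i(x^+)$, subregularity gives the first
half of (b), and the triangle inequality gives the second. By
monotonicity, $\ip{s}{z-x^+}\geq0$ for all $z\in Z_i$. A linear function
bounded below on an affine set is constant there, which proves (c).
\finpf

For a uniformly random index, (a), (b) and Inequality \ref{linreg} give
\bmye\label{random}
\E[d(x_k,Z)^2\mid x_{k-1}]\leq
\Big(1-\frac{1}{\theta^2m\kappa^2}\Big)d(x_{k-1},Z)^2.
\emye
This standard variant of Leventhal's estimate (cf.\ \cite{HLS}) is our
benchmark. We say that Algorithm \ref{alg} has {\em time constant} $\tau$
if, for all $x_0\in B$ and all $k$,
\bmye\label{timeconst}
d(x_k,Z)^2\leq2e^{-k/\tau}d(x_0,Z)^2.
\emye
By Inequality \ref{fne}, all iterates after $x_k$ lie within $d(x_k,Z)$ of
$P_Z(x_k)$. Thus Inequality \ref{timeconst} also gives linear convergence
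in norm to a point of $Z$. The random order has time constant
$\theta^2m\kappa^2$ in expectation.

A {\em word} is a finite sequence of indices. When Algorithm \ref{alg} is
run along a word of length $n$, we write
$$s_t=x_t-x_{t-1},\qquad\Delta=\sum_{t=1}^n\|s_t\|^2.$$

\begin{lem}\label{blocks}
Suppose Assumption \ref{reg} holds and the order is a concatenation of
words of length $n\leq\tau/2$. If every run along one of these words from
a point $x_0\in B$ satisfies $n\,d(x_0,Z)^2\leq\tau\Delta$, then
Algorithm \ref{alg} has time constant $\tau$.
\end{lem}

\pf By Lemma \ref{step}(a), the squared distance to $Z$ never increases,
and each complete word multiplies it by at most $e^{-n/\tau}$. After $k$
steps it has been multiplied by at most
$e^{-(k-n)/\tau}\leq2e^{-k/\tau}$. \finpf

\section{Deterministic Orders and Linear Convergence}\label{orders}
The effect of the order has mostly been studied for linear problems.
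Rates of the form \ref{random} were obtained for the Kaczmarz method in
\cite{SV} and for coordinate descent in \cite{LL}. Greedy selection
achieves the same rate \cite{GO}, but consults all $m$ residuals at each
step. Cyclic and intermittent orders converge linearly \cite{BB}, with
constants that deteriorate as $m$ grows. Sun and Ye \cite{SunYe} showed
that the cyclic order really can lose a factor of order $m^2$, and the
same factor appears in the comparison of systematic and random scans for
Gibbs samplers \cite{GM}. Oswald and Zhou \cite{OZ} improved the bounds
for cyclic sweeps by using random or matrix-dependent permutations.
Designed orders have long been used heuristically in tomography
\cite{HM}, and orders computed from observed gradients are used in
stochastic gradient methods \cite{GraB}. We know of no
problem-independent order that has been shown to improve on the bound
$m^2\kappa^2$ supplied by averaging.

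The difficulty is that $n$ small steps can line up, carrying the iterate
a distance $\sqrt{n\Delta}$ while making little progress toward $Z$. Our
first order prevents this on every time scale. It rests on the classical
fact that a forward sweep of linear projections followed by the backward
sweep is a positive semidefinite contraction (see, for example,
\cite{BE}). The next lemma is a version of that fact which requires only
that the zero sets be affine.

\begin{lem}\label{palindrome}
Suppose Assumption \ref{reg} holds and the $Z_i$ are affine. Along a
palindromic word of even length $n$, starting from $x_0\in B$,
$$\|x_n-x_0\|^2\leq(1+4\eta)\Delta.$$
\end{lem}

\pf Let $D_t=x_{n-t}-x_t$, so that $D_0=x_n-x_0$ and $D_{n/2}=0$. For
$1\leq t\leq n/2$, steps $t$ and $t'=n+1-t$ use the same index $i$. We
have
$$D_{t-1}-D_t=s_t+s_{t'},\qquad
D_{t-1}+D_t=2(x_{t'}-x_t)+s_t-s_{t'}.$$
By Lemma \ref{step}(c), $s_t+s_{t'}$ is orthogonal to
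$P_{Z_i}(x_{t'})-P_{Z_i}(x_t)$. Lemma \ref{step}(b) then gives
$\ip{s_t+s_{t'}}{x_{t'}-x_t}\leq\eta(\|s_t\|+\|s_{t'}\|)^2$. Hence
$$\|D_{t-1}\|^2-\|D_t\|^2\leq(1+4\eta)(\|s_t\|^2+\|s_{t'}\|^2),$$
and the result follows by summing over $t$. \finpf

We now define the order. Let
$$b=2^{\lceil\sqrt{\log_2m}\,\rceil},$$
let $r$ be the least integer with $b^r\geq m$, and put $q=b^r$. Then
$m\leq q\leq bm$ and $2^r\leq b$. Let $\F$ be the field with $q$ elements.
Identify it with $\{0,\ldots,q-1\}$ by reading binary digits as
coordinates in a fixed basis over the field with two elements. For
$j\leq r$, the set $U_j=\{0,\ldots,b^j-1\}$ is an additive subgroup, whose
cosets are the successive intervals of length $b^j$. We call the elements
of $\F$ {\em labels}. The label $u$ stands for the index
$i(u)=1+(u\bmod m)$, so each index has at least $q/(2m)$ labels.

Form a list of $q^2$ labels by writing, one after another, the rows
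$$a\cdot0,\ a\cdot1,\ \ldots,\ a\cdot(q-1)
\qquad\mbox{for }a=1,1,2,3,\ldots,q-1,$$
with products taken in $\F$. The multiplier $1$ is used twice so that
there are $q$ rows. For $0\leq j\leq2r$, cut the list into consecutive
{\em blocks of level $j$}, each of length $b^j$. Attach a word $W(A)$ to
each block $A$ as follows. At level $0$, $W(A)$ is the single label in
$A$. If $A$ consists of the blocks $A_1,\ldots,A_b$ of the next lower
level, then
\bmye\label{recursion}
W(A)=W(A_1)\cdots W(A_b)\,W(A_b)\cdots W(A_1).
\emye
The {\em palindromic order} repeats the word of the whole list
periodically, with each label $u$ replaced by $i(u)$. It depends only on
$m$, and has period $(2b)^{2r}\leq b^4m^2$. The recursion has the shape of
Bennett's reversible simulation \cite{Bennett}, and field multiplication
plays the role it has in universal hashing \cite{CW}.

\begin{thm}\label{main}
Suppose Assumption \ref{reg} holds and the $Z_i$ are affine. Then
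Algorithm \ref{alg} with the palindromic order has time constant
$$\tau=256\,b^5\theta^2\,(m\kappa^2+m^{3/2}\kappa).$$
\end{thm}

\pf Let $K$ be the largest of the numbers $1,b,\ldots,b^r$ not exceeding
$\sqrt m\,\kappa$. Define $h$ by $b^h=qK$, and let $n=(2b)^h$. The order
is a concatenation of words $W(A)$ of length $n$, where $A$ is a block of
level $h$, that is, a block of $K$ rows. Consider a run along one such
word from $x_0\in B$. We will show that the mean of the iterates is close
both to $x_0$ and to $Z$.

Recursion \ref{recursion} organizes the run as a tree. The root has level
$h$, the single steps have level $0$, and each internal node has $2b$
children. There are $n/(2b)^j$ nodes of level $j$. For a node $v$, let
$\Delta_v$ be the sum of $\|s_t\|^2$ over its steps. Every internal node
is a palindrome of even length. By Lemma \ref{palindrome}, the squared
displacement of the iterate across any node $v$ is at most
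$4\theta^2\Delta_v$.

For $v$ other than the root, let $o_v$ be the iterate at the start of $v$
minus the iterate at the start of its parent $w$. If $v$ has $c$ earlier
siblings, the Cauchy--Schwarz inequality gives
$\|o_v\|^2\leq4c\theta^2\Delta_w$. The sum of $\|o_v\|^2$ over the
children of $w$ is therefore at most $8b^2\theta^2\Delta_w$.

For the analysis only, let $t$ be uniformly distributed on
$\{1,\ldots,n\}$. Let $u$ be the label of step $t$, and let $v_j$ be the
node of level $j$ containing it. Then $u$ is uniform on $\F$, and
\bmye\label{offsets}
x_{t-1}=x_0+\sum_{j=0}^{h-1}o_{v_j},\qquad
\E\|o_{v_j}\|^2\leq8b^2\theta^2\Delta\,\frac{(2b)^j}{n}.
\emye
Put $z=\E x_{t-1}$. Since $2b\geq4$, summing a geometric series gives
\bmye\label{near}
\|z-x_0\|\leq\sqrt8\,b\theta\sqrt\Delta\sum_{j<h}(2b)^{(j-h)/2}
\leq4\theta\sqrt{b\Delta}.
\emye

Next put $z(u)=\E[x_{t-1}\mid u]$ and
$f_j(u)=\E[o_{v_j}\mid u]-\E o_{v_j}$, so that $z(u)-z=\sum_jf_j(u)$. If
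$j\geq r$, each node of level $j$ uses all labels equally often, and
$f_j=0$. For $j<r$ we claim that
\bmye\label{mixing}
\E\|f_j(u)\|^2\leq\frac{q}{Kb^j}\,\E\|o_{v_j}\|^2.
\emye

A node of level $j$ coming from the row with multiplier $a$ uses the
labels of one coset of $aU_j$, all equally often. Each of the $K$ rows,
and each coset within a row, accounts for the same number of nodes. Let
$\Pi_a$ be the operator that averages a function on $\F$ over each coset
of $aU_j$. Then, for any $f:\F\to\HH$,
$$\E\big\|\E[f(u)\mid v_j]\big\|^2=\frac1K\sum_a\E\|(\Pi_af)(u)\|^2,$$
where the sum runs over the multipliers of the $K$ rows. Expand $f$ in
the orthonormal characters $\chi_c(u)=(-1)^{{\rm Tr}(cu)}$, $c\in\F$. The
operator $\Pi_a$ fixes $\chi_c$ if $ca$ lies in the annihilator of $U_j$
under the trace form, and sends $\chi_c$ to $0$ otherwise. This
annihilator has $q/b^j-1$ nonzero elements. Allowing for the repeated
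multiplier, a character $\chi_c$ with $c\neq0$ is thus fixed for at most
$q/b^j$ rows. So, if $\E f(u)=0$, Parseval's identity gives
$$\E\big\|\E[f(u)\mid v_j]\big\|^2\leq\frac{q}{Kb^j}\,\E\|f(u)\|^2.$$
Now $f_j$ has mean zero, and
$\E\|f_j(u)\|^2=\E\ip{o_{v_j}}{\E[f_j(u)\mid v_j]}$. The Cauchy--Schwarz
inequality proves the claim.

By convexity of the distance function and Lemma \ref{step}(b), we have
$\E\,d(z(u),Z_{i(u)})^2\leq\theta^2\Delta/n$. Combining this with
Inequalities \ref{offsets} and \ref{mixing},
\begin{eqnarray*}
\big(\E\,d(z,Z_{i(u)})^2\big)^{1/2}
&\leq&\theta\sqrt{\Delta/n}+\sum_{j<r}\big(\E\|f_j(u)\|^2\big)^{1/2}\\
&\leq&\theta\sqrt{\Delta/n}\,
\Big(1+\sqrt8\,b\sqrt{q/K}\;\frac{2^{r/2}-1}{\sqrt2-1}\Big)\\
&\leq&7b\theta\Big(\frac{2^rq\Delta}{Kn}\Big)^{1/2}.
\end{eqnarray*}
Each index has probability at least $1/(2m)$, so Inequality \ref{linreg}
gives $d(z,Z)^2\leq2m\kappa^2\,\E\,d(z,Z_{i(u)})^2$. Together with
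Inequality \ref{near}, this yields
$$n\,d(x_0,Z)^2\leq
\theta^2\Big(32\,bn+196\,b^22^r\,m\kappa^2\frac qK\Big)\Delta.$$

Finally, $n\leq4^rqK\leq b^3m^{3/2}\kappa$. Also, either $K=q$ or
$bK>\sqrt m\,\kappa$, and in both cases
$m\kappa^2q/K\leq b^2(m\kappa^2+m^{3/2}\kappa)$. Since $2^r\leq b$, we
obtain $n\,d(x_0,Z)^2\leq\tau\Delta$ and $n\leq\tau/2$. The result follows
from Lemma \ref{blocks}. \finpf

The number $K$ enters only the proof, so the method needs neither
$\kappa$ nor $\gamma$. For $\kappa\geq\sqrt m$, its time constant is
within a factor $2^{O(\sqrt{\log m})}$ of the benchmark in Inequality
\ref{random}. We have not optimized this factor, and it is too large for
the theorem to be read as practical advice at moderate $m$.

\begin{cor}\label{GS}
Let $A$ be a symmetric positive definite $m\times m$ matrix with unit
diagonal and least eigenvalue $\mu$, and let $0<\epsilon\leq1/2$.
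Gauss--Seidel updates for $Ax=f$, performed in the palindromic order,
reduce the $A$-norm of the error by a factor $\epsilon$ within
$$2^{O(\sqrt{\log m})}\Big(\frac m\mu+\frac{m^{3/2}}{\sqrt\mu}\Big)
\log\frac1\epsilon$$
single-coordinate updates.
\end{cor}

\pf In the inner product defined by $A$, updating coordinate $i$ is the
projection onto $Z_i=\{x:(Ax-f)_i=0\}$, and $d(x,Z_i)=|(Ax-f)_i|$.
Inequality \ref{linreg} holds everywhere with $\kappa^2=1/\mu$. \finpf

The corresponding counts, without the logarithm, are of order $m/\mu$ for
the random order \cite{LL} and $m^3/\mu$, in the worst case, for the
cyclic order \cite{SunYe}.

We next show that the factor $2^{O(\sqrt{\log m})}$ can be replaced by an
absolute constant when $\kappa$ is very large. Now let
$n=4m\lceil\ln m\rceil$. List all $m^{2n}$ words of length $2n$
lexicographically, and append $1,2,\ldots,m$ to each. The {\em exhaustive
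order} repeats the concatenation of these words periodically. Its period
is
$$P=(2n+m)m^{2n}=\exp(O(m\log^2m)).$$
Inequality \ref{random} cannot be averaged over this list, since each word
is applied to a different point, which might be the worst point for that
word. Instead we use a summation by parts of the kind underlying the
Xu--Zikatanov identity \cite{XZ}, and apply the randomized analysis to an
auxiliary process whose starting point is the same for all words.

\begin{thm}\label{constant}
Suppose Assumption \ref{reg} holds with $\kappa\geq P$, and the $Z_i$ are
affine. Then Algorithm \ref{alg} with the exhaustive order has time
constant $100\,\theta^2m\kappa^2$.
\end{thm}

\pf Translate so that $\bar x=0$. Let $Q_i$ be the orthogonal projection
onto $Z_i^\perp$. Consider one period, starting from $x_0\in B\setminus Z$,
and let $\Delta$ be its sum of squared steps. Let $v$ be the unit vector
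in the direction of $x_0-P_Z(x_0)$, so that $\ip{v}{x_0}=d(x_0,Z)$. By
Inequality \ref{linreg}, the operator $Q=\sum_iQ_i$ is invertible on
$Z^\perp$, with inverse of norm at most $\kappa^2$. The vectors
$g_i=Q_iQ^{-1}v\in Z_i^\perp$ therefore satisfy
$$\sum_ig_i=v,\qquad\sum_i\|g_i\|^2=\ip{Q^{-1}v}{v}\leq\kappa^2.$$

For $c=(c_1,\ldots,c_m)\in Z_1^\perp\times\cdots\times Z_m^\perp$, define
$$\sigma(c)=\sum_ic_i,\qquad
\|c\|_*^2=\|\sigma(c)\|^2+\sum_i\|c_i\|^2,\qquad
p_i(c)=Q_i\sigma(c)+c_i.$$
Then $\|g\|_*\leq G:=\sqrt{1+\kappa^2}$. Let $M_ic$ be obtained from $c$ by
subtracting $p_i(c)/2$ from $c_i$. Expanding the squares gives
$\|M_ic\|_*^2=\|c\|_*^2-\frac12\|p_i(c)\|^2$ and
\bmye\label{gradients}
\sum_i\|p_i(c)\|^2=\sum_i\|Q_i\sigma(c)\|^2+\|\sigma(c)\|^2+\|c\|_*^2.
\emye
In particular, the mean of $\|M_ic\|_*^2$ over $i$ is at most
$(1-\frac1{2m})\|c\|_*^2$.

Choose one of the $S=m^{2n}$ words of the period uniformly at random, and
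call it $i_1,\ldots,i_{2n+m}$. Its first $2n$ letters are independent and
uniform. Set $c^0=0$ and
$$c^t=M_{i_t}c^{t-1}+g/n\quad(1\leq t\leq n),\qquad
c^t=M_{i_t}c^{t-1}\quad(n<t\leq2n).$$
Since $(1-\frac1{2m})^{1/2}\leq1-\frac1{4m}$, induction and Minkowski's
inequality give $(\E\|c^t\|_*^2)^{1/2}\leq4mG/n$. Thus each addition of
$g/n$ raises the expected squared norm by at most $(8m+1)G^2/n^2$.
Summing the decreases caused by the maps $M_{i_t}$, and using
$e^{-n/(2m)}\leq m^{-2}$ and $n\geq4m$, we obtain
\bmye\label{energy}
\sum_{t=1}^{2n}\E\|p_{i_t}(c^{t-1})\|^2\leq\frac{18mG^2}{n},\qquad
m^2\,\E\|c^{2n}\|_*^2\leq\frac{4mG^2}{n}.
\emye

Define $v_t=p_{i_t}(c^{t-1})/2$ for $t\leq2n$, and $v_{2n+i}=c_i^{2n}$ for
$1\leq i\leq m$. Then $v_t\in Z_{i_t}^\perp$ and $\sum_tv_t=v$. The tail
sums $w_t=\sum_{j\geq t}v_j$ satisfy
$$w_t=\sigma(c^{t-1})+\max\Big\{0,1-\frac{t-1}{n}\Big\}v
\qquad\mbox{for }t\leq2n,$$
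and $\|w_t\|^2\leq m\|c^{2n}\|_*^2$ for $t>2n$. For $t\leq2n$ the letter
$i_t$ is independent of $c^{t-1}$, so Equation \ref{gradients} gives
$\E\|Q_{i_t}\sigma(c^{t-1})\|^2\leq\E\|p_{i_t}(c^{t-1})\|^2$. By
\ref{energy},
$$\E\sum_t\|v_t\|^2\leq\frac{6mG^2}{n},\qquad
\Big(\E\sum_t\|Q_{i_t}w_t\|^2\Big)^{1/2}
\leq\sqrt{\frac{22mG^2}{n}}+\sqrt n.$$

Let $y_0,\ldots,y_{2n+m}$ be the iterates of Algorithm \ref{alg} as it
passes through the chosen word, and let $s_t=y_t-y_{t-1}$. Summation by
parts and Lemma \ref{step}(b),(c) give
$$\ip{v}{y_0}=\sum_t\ip{v_t}{y_t}-\sum_t\ip{w_t}{s_t}
\leq\sum_t\big(\eta\|v_t\|+\|Q_{i_t}w_t\|\big)\|s_t\|.$$
We have $\E\sum_t\|s_t\|^2=\Delta/S$ and $\|y_0-x_0\|\leq\sqrt{P\Delta}$.
Take expectations and apply the Cauchy--Schwarz inequality, which needs no
independence between $y_0$ and the word. Since $P\leq\frac94nS$,
\begin{eqnarray*}
d(x_0,Z)&\leq&\sqrt{P\Delta}
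+\big(5\theta G\sqrt{m/n}+\sqrt n\,\big)\sqrt{\Delta/S}\\
&\leq&2\sqrt{P\Delta}+7.5\,\theta G\sqrt{m\Delta/P}.
\end{eqnarray*}
Because $\kappa\geq P$, we have $G\leq1.01\kappa$ and
$2\sqrt P\leq2\kappa\sqrt{m/P}$. Hence
$P\,d(x_0,Z)^2\leq100\,\theta^2m\kappa^2\Delta$, and Lemma \ref{blocks}
applies. \finpf

\section{Lower Bounds}\label{limits}
In this section the $T_i$ are normal cone mappings of closed convex cones,
so Algorithm \ref{alg} is the method of successive projections for every
$\lambda$. By homogeneity, the starting points below can be taken
arbitrarily close to $\bar x=0$. The bounds concern Algorithm \ref{alg}
only; methods that extrapolate can have a better dependence on $\kappa$
\cite{LS}.

We first show that both terms in Theorem \ref{main} are necessary. The
second example in the proof adapts the construction by rounds that
Woodworth and Srebro \cite{WS} used for finite sums.

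\begin{thm}\label{lower}
Suppose $m\kappa^2\geq32$. For every order there are closed subspaces
$Z_1,\ldots,Z_m$ of a Hilbert space, with $Z=\{0\}$ and satisfying
Inequality \ref{linreg} everywhere, and a point $x_0\neq0$, such that
$$\|x_k\|\geq\exp\Big(-\frac{34\,k}{m\kappa^2+m^{3/2}\kappa}\Big)\|x_0\|
\qquad\mbox{for all }k.$$
\end{thm}

\pf We give two examples, using $1-x\geq e^{-2x}$ for $0\leq x\leq1/2$ in
each.

First let the $Z_i$ be the lines spanned by unit vectors
$a_1,\ldots,a_m\in\R^m$ whose pairwise inner products all equal
$\rho=1-1/((m-1)\kappa^2)$. Their Gram matrix has largest eigenvalue
$1+(m-1)\rho$, so
$$\sum_id(x,Z_i)^2\geq(m-1)(1-\rho)\|x\|^2=\|x\|^2/\kappa^2.$$
From $x_0=a_1$, each step multiplies the norm by $1$ or by $\rho$. Hence
$\|x_k\|\geq\exp(-4k/(m\kappa^2))\|x_0\|$.

For the second example, let $\omega=1-\sqrt8/(\sqrt m\,\kappa)\geq1/2$.
For $\xi=(\xi_1,\xi_2,\ldots)\in\ell^2$, put
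$(D\xi)_j=\xi_j-\omega\xi_{j-1}$, with $\xi_0=0$. Then
$(1-\omega)\|\xi\|\leq\|D\xi\|\leq2\|\xi\|$. Cut the order into rounds of
$\lfloor m/2\rfloor$ steps. Let $E_i$ be the set of $j$ such that $i$ is
not used in round $j$, and let
$$Z_i=\{\xi:(D\xi)_j=0\mbox{ for all }j\in E_i\}.$$
Every $j$ belongs to at least $m/2$ of the sets $E_i$, so
$$\sum_id(\xi,Z_i)^2\geq\frac14\sum_i\sum_{j\in E_i}(D\xi)_j^2
\geq\frac m8(1-\omega)^2\|\xi\|^2=\|\xi\|^2/\kappa^2.$$
Start from $x_0=(\omega,\omega^2,\ldots)$. If $i$ is used in round $j$,
no constraint of $Z_i$ links a coordinate before $j$ to a coordinate from
$j$ onward. Moreover, $x_0$ satisfies $(Dx_0)_l=0$ for all $l>j$. By
induction, the coordinates from $j$ onward keep their initial values
until the end of round $j$. If step $k$ lies in round $j$, then
$j-1\leq3k/m$, and so
$$\|x_k\|\geq\omega^{j-1}\|x_0\|
\geq\exp\big(-17k/(m^{3/2}\kappa)\big)\|x_0\|.$$
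Use the first example if $\kappa\geq\sqrt m$, and the second otherwise.
\finpf

The first example does not depend on the order. It therefore also shows
that the randomized time constant $m\kappa^2$ is sharp up to an absolute
factor.

Lemma \ref{palindrome} fails for general convex sets: a sweep through
nested half-spaces pushes the iterate forward, and the reverse sweep does
not bring it back. The next theorem shows that no other order can extend
Theorem \ref{main} to such sets. Moving a point through successive
coordinate planes by many short steps is an idea familiar from Hundal's
example \cite{Hundal}.

\begin{thm}\label{cones}
There is an absolute constant $c>0$ with the following property. Let
$m\geq720$ and $\kappa\geq1$. For every order there are polyhedral cones
$Z_1,\ldots,Z_m$ in a Euclidean space, with $Z=\{0\}$ and satisfying
Inequality \ref{linreg} everywhere, and a point $x_0\neq0$, such that
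$$\|x_k\|\geq\frac12\|x_0\|\qquad\mbox{for all }
k\leq\frac{c\,m^2\kappa}{\sqrt{\ln(m\kappa)}}.$$
\end{thm}

\pf Let $N$ be the integer part of the stated bound on $k$, where
$c\leq1$ will be chosen at the end. We may assume $N\geq1$. Put
$h=\lfloor m/8\rfloor$ and $L=1+\ln N$.

We first divide the steps $1,\ldots,N$ into consecutive rounds
$R_1,\ldots,R_J$. Write $A_j$ for the set of indices used in $R_j$, with
$A_0=\emptyset$, and put $f_j=|A_j\setminus A_{j-1}|$. Let $R_1$ consist
of the first $\min\{h,N\}$ steps. Suppose $j$ is odd and $R_j$ has $h$
steps and ends before $N$. Call a later step an {\em arrival} if its index
is outside $A_j$ and is used for the first time since the end of $R_j$.
Cut the steps after the $h$th arrival, up to $N$, into blocks of $h$
steps. Find the least $p$ such that the $p$th block is complete and
contains at least $h/(pL)$ arrivals. Let $R_{j+2}$ be that block, and let
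$R_{j+1}$ consist of the steps between $R_j$ and $R_{j+2}$. If there are
fewer than $h$ arrivals, or no such $p$, let $R_{j+1}$ be a final round
containing all remaining steps.

The complete blocks passed over contain at most $h$ arrivals in total,
since $\sum_{p\leq N}1/p\leq L$. Thus $R_j$ and the one or two rounds just
defined use at most $4h$ indices. Consequently any two consecutive rounds
use at most $m/2$ indices. When $p$ exists, $R_{j+1}$ and $R_{j+2}$
together have at least $(1+p)h$ steps, and
$1/f_{j+1}+1/f_{j+2}\leq(1+pL)/h$. Every round except possibly the last
has at least $h$ steps. Therefore
\bmye\label{rounds}
J\leq1+\frac Nh,\qquad
\sum_{j:\,f_j>0}\frac1{f_j}\leq2+\frac{LN}{h^2},
\emye
and only the last round can have $f_j=0$.

Let $e_0,\ldots,e_{J+1}$ be the standard basis of $\R^{J+2}$. Define unit
vectors $u_0=e_1,u_1,\ldots,u_N$ as follows. During $R_j$, the vector
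$u_t$ moves from $e_j$ to $e_{j+1}$ along the quarter circle in $f_j$
equal moves. It moves at the first use in $R_j$ of each index in
$A_j\setminus A_{j-1}$, and rests at all other steps. If $f_j=0$ it rests
throughout. Put
$$\alpha^2=10\Big(2+\frac{LN}{h^2}\Big),\qquad y_t=\alpha e_0+u_t,\qquad
a_t=y_t-y_{t-1},$$
with $\alpha>0$. By \ref{rounds} and $\pi^2<10$, we have
$\sum_t\|a_t\|^2\leq\alpha^2/4$. Let $Z_i$ be the convex cone generated by
$\{y_t:1\leq t\leq N,\ i_t=i\}$, with $Z_i=\{0\}$ if this set is empty.
Take $x_0=y_0$.

We claim that $\ip{a_t}{z}\geq0$ for all $z\in Z_{i_t}$. Suppose
$a_t\neq0$ and $t\in R_j$. Then $a_t$ is a positive multiple of
$-\sin\phi\;e_j+\cos\phi\;e_{j+1}$, where $\phi\in(0,\pi/2)$ is the angle
at the middle of the move. Let $i_{t'}=i_t$. Then $t'\notin R_{j-1}$. If
$t'\in R_j$, then $t'\geq t$, so the angle of $u_{t'}$ exceeds $\phi$. In
all other cases $u_{t'}$ has nonnegative coordinates and is orthogonal to
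$e_j$. Either way $\ip{a_t}{y_{t'}}\geq0$, which proves the claim.

Since $\|y_t\|=\|y_{t-1}\|$, we have $\ip{a_t}{y_t}=\frac12\|a_t\|^2$. The
claim, and the projection inequality for $x_t$ applied to
$y_t\in Z_{i_t}$, give respectively
$$\ip{y_{t-1}-y_t}{x_t-y_t}\leq\tfrac12\|a_t\|^2,\qquad
\ip{x_t-x_{t-1}}{x_t-y_t}\leq0.$$
Adding these,
$$\|x_t-y_t\|^2\leq\ip{x_{t-1}-y_{t-1}}{x_t-y_t}+\tfrac12\|a_t\|^2,$$
and hence $\|x_t-y_t\|^2\leq\|x_{t-1}-y_{t-1}\|^2+\|a_t\|^2$. Thus, for
$k\leq N$, we have $\|x_k-y_k\|\leq\alpha/2$ and
$\|x_k\|\geq\frac12\|x_0\|$.

It remains to verify Inequality \ref{linreg}. Let $\Pi$ be the projection
onto $e_0^\perp$. Given $x$, put $\delta^2=\frac1m\sum_id(x,Z_i)^2$. Each
coordinate other than that of $e_0$ is nonzero during at most two
consecutive rounds, so it vanishes on at least $m/2$ of the cones. Hence
$\|\Pi x\|\leq\sqrt2\,\delta$. The coordinates of each $u_t$ sum to at
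least $1$. It follows that every $z\in Z_i$ satisfies
$0\leq\ip{z}{e_0}\leq X\|\Pi z\|$, where $X=\alpha\sqrt{J+1}>6$. Choose
$i$ and $z\in Z_i$ with $\|x-z\|\leq\delta$. Then
$$\|x\|\leq\delta+(1+X)\|\Pi z\|
\leq\delta+(1+X)(1+\sqrt2)\delta\leq3X\delta.$$
So $Z=\{0\}$, and it suffices to check that $9X^2/m\leq\kappa^2$. Using
$h\geq m/9$ and $L\leq3\ln(m\kappa)$,
$$\frac{9X^2}{m}\leq
\frac{90}{m}\Big(2+\frac{LN}{h^2}\Big)\Big(2+\frac Nh\Big)
\leq\frac{360}{m}+Cc\,\kappa^2$$
for an absolute constant $C\geq1$. Taking $c=1/(2C)$ completes the proof.
\finpf

For example, take $\kappa=\sqrt m$. The random order halves the error, in
mean square, in $O(m^2)$ projections onto arbitrary closed convex sets.
The palindromic order does so in $m^{2+o(1)}$ projections onto affine
sets. On some family of cones, any prescribed order needs
$m^{5/2-o(1)}$ projections.

We do not know whether some order matches the randomized rate for
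general convex zero sets when $\kappa$ is much larger than $m$. For affine
zero sets, we also do not know how far the threshold $\kappa\geq P$ in
Theorem \ref{constant} can be lowered; by Theorem \ref{lower}, it must be
at least of order $\sqrt m$.

\end{document}
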